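\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ltr}{L_{\mathrm{tr}}}

\title[Vector contraction for ensembles]{A vector-contraction inequality for ensembles of $\ell_p$-valued predictors under convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The vector-contraction inequalities of Maurer \cite{Maurer} and Zatarain-Vera \cite{ZV} control a single predictor, at a price that grows with the dimension. We determine how this price falls when $k$ predictors are averaged, for convex Lipschitz losses and $1\leq p\leq 2$. Take a subset of the unit ball of $\ell_p^d$ whose best risk is not improved by convex combinations, for instance a convex set. The mean of $k$ arbitrary empirical risk minimizers, fitted on suitable random subsamples of $n$ examples, has expected excess risk of order at most the Rademacher complexity of \emph{linear} losses plus $\min(s,s^{1/p})/k$, where $s=\min(k,d/n)$, up to logarithms in the second term. In the worst case over such sets, no learner that outputs a convex combination of $k$ members does better. The upper bound comes from an inequality for every bounded class of vector-valued functions and every base learner, whose case $p=1$ holds in all norms. Distributions are finitely supported, and no bound depends on the support.
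\end{abstract}

\maketitle

This paper is about predictors of the following kind.

\begin{definition}
Let $Y$ be a real normed space with closed unit ball $B_Y$, and let $\F$ be a nonempty class of functions $f:\mathcal{X}\to B_Y$. A \emph{$k$-ensemble} is a convex combination of at most $k$ members of $\F$. We write $\F_k$ for the set of $k$-ensembles.
\end{definition}

Each \emph{example} $z$ carries a point $x=x(z)\in\mathcal{X}$ and a convex $1$-Lipschitz loss $h_z:Y\to\R$. Examples $z_0,z_1,\dots,z_n$ are drawn independently from a distribution $P$, and $x_i=x(z_i)$. The learner sees $z_1,\dots,z_n$. The \emph{risk} of $f$ is $L(f)=\E h_{z_0}(f(x_0))$, and its \emph{empirical risk} on a sample is its mean loss there. As in \cite{CLY}, we take $P$ finitely supported to avoid questions of measurability. Throughout, $n\geq3$, and $c,C$ denote positive universal constants that may change from line to line.

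A \emph{base learner} is any map $A$ from finite multisets of examples to $\F$. Our ensembles are built by a variant of Breiman's bagging \cite{Breiman} in which every example has its own inclusion probability.

\begin{definition}\label{bag}
Draw $\rho_1,\dots,\rho_n$ independently from the probability density
\[
w(\rho)=\frac{1}{2\pi\sqrt{\rho(1-\rho)}}+\frac{\mathbf{1}_{[1/n,\,1-1/n]}(\rho)}{4\log(n-1)\,\rho(1-\rho)},\qquad 0<\rho<1.
\]
Given these, let $\xi_{ij}\in\{0,1\}$, $1\leq j\leq k$, be independent with means $\rho_i$. The \emph{bagged predictor} is
\[
\hat f=\frac1k\sum_{j=1}^k f_j,\qquad f_j=A(\{z_i:\xi_{ij}=1\}).
\]
\end{definition}

Since $w$ is symmetric about $1/2$, each bag on its own is a uniformly random subset of the sample. The exponent $p$ enters through the following property.

\begin{definition}
For $1\leq p\leq2$, we call $Y$ \emph{$p$-smooth} if
\begin{equation}\label{smooth}
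\|y+v\|^p+\|y-v\|^p\leq 2\|y\|^p+2\|v\|^p\qquad\text{for all }y,v\in Y.
\end{equation}
\end{definition}

The inequality holds for real numbers, and therefore in $\ell_p$ and $L_p$. Every normed space is $1$-smooth.

The usual way to bound the risk is by contraction. Let $\epsilon_i$ be independent Rademacher variables. For a bounded set $T\subset\R^n$ and $1$-Lipschitz functions $g_i:\R\to\R$, the scalar inequality (see \cite{LeTa,Maurer}) reads
\begin{equation}\label{scalar}
\E\sup_{t\in T}\sum_i\epsilon_ig_i(t_i)\leq\E\sup_{t\in T}\sum_i\epsilon_it_i.
\end{equation}
Maurer \cite{Maurer} proved a version for $\ell_2$ with subgaussian multipliers, and Foster and Rakhlin \cite{FR} proved one for $\ell_\infty$. For the exponents below $2$ there is the following result.

\begin{theorem}[Zatarain-Vera \cite{ZV}]\label{zv}
Let $1<p<2$, and let $X_{il}$ be independent standard symmetric $p$-stable variables. If $Y=\ell_p$ and the $h_i:\ell_p\to\R$ are $1$-Lipschitz, then
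\[
\E\sup_{f\in\F}\sum_i\epsilon_ih_i(f(x_i))\leq C(p)\,\E\sup_{f\in\F}\sum_{i,l}X_{il}f(x_i)_l.
\]
\end{theorem}

The right side has one multiplier for each coordinate, and so it grows with the dimension. Both \cite{Maurer} and \cite{ZV} ask whether one sign for each example could be enough. The quantity that linear losses already force on us is
\[
R_n=R_n(\F)=\sup_{x_i\in\mathcal{X},\ u_i\in B_{Y^*}}\E\sup_{f\in\F}\sum_{i=1}^n\epsilon_i\langle u_i,f(x_i)\rangle .
\]
It is nondecreasing and subadditive in $n$. If $\F$ is the unit ball of $\ell_2^d$, regarded as a class of constant functions, then $R_n\leq\sqrt n$, whereas Maurer's bound has order $\sqrt{nd}$.

For a single empirical risk minimizer the dimension cannot be removed. This was shown by Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS}. Feldman \cite{Feldman} proved that on $\ell_p^d$ balls its excess risk can have order $\min(1,d/n)$; see also \cite{BL}. Carmon, Livni and Yehudayoff \cite{CLY} obtained the upper bound $R_n/n+d/n$, up to a logarithm, for the unit ball of every $d$-dimensional norm. For bagging, Soloff, Barber and Willett \cite{SBW} proved dimension-free stability in Hilbert space, where the use of only $k$ bags costs a Monte Carlo error $k^{-1/2}$. Montasser \cite{Montasser} gave a leave-one-out analysis of bagged minimizers in robust binary classification.

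We will show that with $k$ predictors the term $d/n$ becomes, up to logarithms,
\begin{equation}\label{law}
\frac{\Gamma_p(s_0)}{k},\qquad\text{where}\quad \Gamma_p(s)=\min(s,s^{1/p}),\quad s_0=\min(k,d/n),
\end{equation}
and that this is optimal. There are three regimes:
\begin{itemize}
\item For $d\leq n$ it equals $d/(nk)$, as if we had $k$ times as many examples.
\item For $n\leq d\leq nk$ it equals $(d/n)^{1/p}/k$.
\item For $d\geq nk$ it equals $k^{1/p-1}$, the Monte Carlo error in $\ell_p$.
\end{itemize}
In the first two regimes the ensemble can be much farther than (\ref{law}) from its limit as $k\to\infty$, so we do not compare it with that limit. We instead move the inclusion probability of one example from $1$ to $0$, which turns a training example into a test example. Random biases with an arcsine law are used in a related way in the fingerprinting codes of Tardos \cite{Tardos}. The derivative along this path is a sum of $k$ linear Rademacher-type sums, one for each bag. All of them use the same gradients, so the cost of not knowing these gradients in advance is paid once and shared among the $k$ bags.

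Three auxiliary results come first.

\begin{proposition}\label{weights}
Let $\zeta_0,\dots,\zeta_n$ be independent and centered, with $\sigma^2=\frac1{n+1}\sum_i\E\zeta_i^2<\infty$. For fixed $x_i\in\mathcal{X}$, $u_i\in B_{Y^*}$ and $1$-Lipschitz $g_i:\R\to\R$,
\[
\E\sup_{f\in\F}\sum_{i=0}^n\zeta_i\,g_i(\langle u_i,f(x_i)\rangle)\leq6\sigma R_n.
\]
\end{proposition}
\begin{proof}
Let $(\zeta_i')$ be an independent copy and put $b_i=|\zeta_i-\zeta_i'|$. By symmetrization and (\ref{scalar}), the left side is at most $\E\sup_f\sum_i\epsilon_ib_i\langle u_i,f(x_i)\rangle$.

Fix the $b_i$, not all zero, and let $b^2$ be the mean of the $b_i^2$. Repeat the pair $(x_i,u_i)$ exactly $m_i=\lceil b_i^2/b^2\rceil$ times. This gives at most $2(n+1)\leq3n$ pairs. A sum of $m_i$ signs is symmetric, and by Khinchin's inequality its mean absolute value is at least $\sqrt{m_i/2}\geq b_i/(\sqrt2\,b)$. Jensen's inequality and (\ref{scalar}) then give
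\[
\E_\epsilon\sup_f\sum_i\epsilon_ib_i\langle u_i,f(x_i)\rangle\leq\sqrt2\,bR_{3n}\leq3\sqrt2\,bR_n.
\]
Finally, $\E b\leq\sqrt2\,\sigma$.
\end{proof}

The next lemma is a relative of Maurey's convex infimum convolution inequality \cite{Maurey}. We prove it by replacing one variable at a time, as in \cite{Maurer,ZV}. Here $x^+=\max(x,0)$ and $x^-=(-x)^+$.

\begin{lemma}\label{exp}
Let $\zeta_0,\dots,\zeta_n$ be independent and centered, each taking at most two values, with $|\zeta_i|\leq B$. Let $g_i:\F\to[0,M]$ and $\lambda=1/(6BM)$. Then
\[
\log\E\exp\Big(\lambda\sup_f\sum_i(\zeta_i^+-2\zeta_i^-)g_i(f)\Big)\leq2\lambda\,\E\sup_f\sum_i\zeta_ig_i(f).
\]
\end{lemma}
\begin{proof}
We first show that for one variable $\zeta$, one function $g$ and any bounded $r:\F\to\R$,
\begin{equation}\label{step}
\log\E\exp\big(\lambda\sup[(\zeta^+-2\zeta^-)g+r]\big)\leq\lambda\,\E\sup[2\zeta g+r].
\end{equation}
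Passing to the closure of the range of $(g,r)$, we may suppose that the suprema are attained. The case $\zeta=0$ is trivial. Otherwise $\zeta=\alpha>0$ with probability $\kappa$ and $\zeta=-\beta$ with probability $1-\kappa$, where $\kappa\alpha=(1-\kappa)\beta$. The supremum $V$ on the left takes the values
\[
V_1=\alpha g(f_1)+r(f_1),\qquad V_2=-2\beta g(f_2)+r(f_2),
\]
where $f_1,f_2$ are the two maximizers. Since $g\geq0$,
\[
0\leq V_1-V_2\leq(\alpha+2\beta)g(f_1)\leq\frac1{2\lambda}.
\]
Also $\kappa(1-\kappa)(\alpha+2\beta)\leq2\kappa\alpha$, so $\lambda\Var V\leq\kappa\alpha g(f_1)$. Using $e^x\leq1+x+x^2$ for $|x|\leq1$, we get
\[
\frac1\lambda\log\E e^{\lambda V}\leq\E V+\lambda\Var V\leq\kappa[2\alpha g(f_1)+r(f_1)]+(1-\kappa)[-2\beta g(f_2)+r(f_2)].
\]
This proves (\ref{step}). Now for $0\leq m\leq n+1$ put
\[
W_m=\E\Big[\sup_f\Big(\sum_{i<m}2\zeta_ig_i(f)+\sum_{i\geq m}(\zeta_i^+-2\zeta_i^-)g_i(f)\Big)\,\Big|\,\zeta_i,\ i\geq m\Big].
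\]
The functional $V\mapsto\log\E_{\zeta_m}e^{\lambda V}$ is convex. Jensen's inequality in the variables $\zeta_i$, $i<m$, followed by (\ref{step}), gives $\log\E_{\zeta_m}e^{\lambda W_m}\leq\lambda W_{m+1}$. Hence $\E e^{\lambda W_0}\leq e^{\lambda W_{n+1}}$, which is the claim.
\end{proof}

We also need a homogeneous version of a loss and a smooth approximation to it. Let $Z=Y\times\R$ with the norm $(\|y\|^p+|t|^p)^{1/p}$. If $Y$ is $p$-smooth, so is $Z$. For a convex function $\phi$ on $\R$, we write $\phi'$ for its right derivative.

\begin{lemma}\label{moreau}
Let $Y$ be $p$-smooth and $s\geq0$. There are $\eta\geq0$ and $M>0$, depending only on $p$ and $s$, with $\eta+Ms\leq51\,\Gamma_p(s)$ and the following property. For every convex $1$-Lipschitz $h:Y\to\R$ with $|h|\leq1$ on $B_Y$, there are a sublinear function $Q$ and a convex function $\psi$ on $Z$ such that:
\begin{enumerate}
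\item[(i)] $Q(y,1)=h(y)$ for $y\in B_Y$, and $Q$ and $\psi$ are $3$-Lipschitz.
\item[(ii)] $Q-\eta\leq\psi\leq Q$, and $\psi(e+v)-\psi(e)\leq Q(v)$ for all $e,v\in Z$.
\item[(iii)] If $e\in Z$, $y\in B_Y$ and $\phi(t)=\psi(e+t(y,1))$, then $|\phi'|\leq6$ and $\phi'(1)-\phi'(-1)\leq M$.
\end{enumerate}
\end{lemma}
\begin{proof}
At each point of $B_Y$, the function $h$ has a supporting affine function $\langle u,\cdot\rangle+a$ with $\|u\|\leq1$ and $|a|\leq2$. Let $Q(y,t)$ be the supremum of $\langle u,y\rangle+at$ over these. It is sublinear and satisfies (i). If $s\leq1$ or $p=1$, take $\psi=Q$, $\eta=0$ and $M=12$.

Otherwise take $\eta=3s^{1/p}$, $M=48s^{1/p-1}$ and
\[
\psi(e)=\inf_{e'\in Z}\big\{Q(e')+3s^{1/p-1}\|e-e'\|^p\big\}.
\]
This function is convex. The first part of (ii) holds because $3r-3s^{1/p-1}r^p\leq\eta$ for $r\geq0$. The second part follows from the subadditivity of $Q$, and it shows that $\psi$ is $3$-Lipschitz. Since $v=(y,1)$ has $\|v\|^p\leq2$, we get $|\phi'|\leq6$. Finally, use an almost optimal $e'$ for $e$ as a competitor at $e\pm2v$. Convexity and (\ref{smooth}) give
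\[
\phi'(1)-\phi'(-1)\leq\phi(2)+\phi(-2)-2\phi(0)\leq6s^{1/p-1}\|2v\|^p\leq M.\qedhere
\]
\end{proof}

Two more quantities appear in the main theorem. Let $H\in[0,\infty]$ be the least number such that, for any $x_0,\dots,x_n$, the set $\{(f(x_i))_i:f\in\F_k\}\subset Y^{n+1}$ has a net of at most $e^H$ points with error at most $1/(kn^2)$ in each coordinate. Let $\Ltr$ be the expected empirical risk of $A$ on its own training sample, when this sample has the random size $1+\mathrm{Bin}(n,1/2)$.

\begin{theorem}[Vector contraction for ensembles]\label{main}
Let $Y$ be $p$-smooth, $1\leq p\leq2$, and suppose that the convex $1$-Lipschitz losses satisfy $|h_z|\leq1$ on $B_Y$. Put $s=\min(k,H\log n/n)$. For every base learner $A$:
\begin{enumerate}
\item[(i)] If the losses are nonnegative, then
\[
\E L(\hat f)\leq C\Big(\Ltr+\frac{R_n+1}{n}+\frac{\Gamma_p(s)}{k}\Big).
\]
\item[(ii)] For losses of any sign,
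\[
\E L(\hat f)\leq\Ltr+C\Big(\frac{R_n+1}{n}+\sqrt{\frac{s\log n}{k}}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Interpolation.} Let $Q_i,\psi_i$ be the functions that Lemma \ref{moreau} assigns to $h_{z_i}$. Extend Definition \ref{bag} to $i=0$: draw $\rho_0$ from $w$, and let $z_0$ enter the bags like the other examples. The indices $i=0,\dots,n$ are now exchangeable, and so are $j=1,\dots,k$.

Fix $\theta\in(0,1]$. Independently of everything else, let $\delta_j\in\{0,1\}$ have mean $\theta$, and let $\tau_j$ be uniform on $[0,1]$. Define
\[
t_j=\delta_j\tau_j,\qquad\omega_j=\delta_j(1-\tau_j),\qquad v_{ij}=(f_j(x_i),1),\qquad S_i=\sum_jt_jv_{ij},
\]
\[
\phi_{ij}(t)=\psi_i(S_i-t_jv_{ij}+tv_{ij}),\qquad b_{ij}=\phi_{ij}'(t_j).
\]
The function $\phi_{ij}$ does not depend on $(\delta_j,\tau_j)$. Integrating over this pair gives
\begin{equation}\label{stein}
\E_{\delta_j,\tau_j}[\phi_{ij}(t_j)-\phi_{ij}(0)]=\theta\int_0^1(1-\tau)\phi_{ij}'(\tau)\,d\tau=\E_{\delta_j,\tau_j}[\omega_jb_{ij}].
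\end{equation}
For a function $g$ and $e\in\{0,1\}$, write
\[
\Phi(\theta,\rho)=\E[\psi_0(S_0)\mid\rho_0=\rho],\qquad[g(b)]_e=\E[\omega_1g(b_{01})\mid\rho_0=\rho,\ \xi_{01}=e].
\]
These are polynomials in $(\theta,\rho)$. Given $\rho_0$, the variable $\xi_{01}$ is independent of $\phi_{01}(0)$. Differentiating one bag at a time and using (\ref{stein}), we find
\begin{equation}\label{deriv}
\partial_\rho\Phi=k([b]_1-[b]_0),\qquad\theta\,\partial_\theta\Phi=k\big((1-\rho)[b]_0+\rho[b]_1\big).
\end{equation}

When $\rho_0=0$, the $f_j$ are those of Definition \ref{bag}. Given $\xi_{01}=1$, the mean of $Q_0(v_{01})=h_{z_0}(f_1(x_0))$ is $\Ltr$. Lemma \ref{moreau}, Jensen's inequality in the $t_j$, and the sublinearity of $Q_0$ therefore give
\begin{equation}\label{ends}
\Phi(\theta,0)\geq\frac{k\theta}2\,\E L(\hat f)-\eta,\qquad\Phi(\theta,1)\leq\frac{k\theta}2\Ltr.
\end{equation}
Moreover $b_{01}\leq Q_0(v_{01})$. For nonnegative losses this yields
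\begin{equation}\label{inbag}
[b^+]_1\leq\Ltr.
\end{equation}

\emph{Two linear approximations of $b_{ij}$.} Let $t=\sum_jt_j\leq k$. Then $S_i=t(f(x_i),1)$ for some $f\in\F_k$. Choose a net point $y=(y_i)$ for $f$, so that $\|S_i-t(y_i,1)\|\leq n^{-2}$ for all $i$. For every net point $y$, fix a subgradient $\nabla_i(y)$ of $\psi_i$ at $t(y_i,1)$, without reference to the $\xi_{ij}$. At the chosen net point, put
\[
a_{ij}=\langle\nabla_i(y),v_{ij}\rangle.
\]
The subgradient inequality in the directions $\pm v_{ij}/n$ and the Lipschitz property give
\[
\phi_{ij}'(t_j-\tfrac1n)-\tfrac6n\leq a_{ij}\leq\phi_{ij}'(t_j+\tfrac1n)+\tfrac6n.
\]
Thus $|a_{ij}-b_{ij}|\leq e_{ij}:=\phi_{ij}'(t_j+\frac1n)-\phi_{ij}'(t_j-\frac1n)+\frac6n$. Since $|\phi_{ij}'|\leq6$, integration in $\tau_j$ gives
\begin{equation}\label{round}
\E_{\delta_j,\tau_j}[\omega_je_{ij}]\leq30/n.
\end{equation}

For the second approximation, take a subgradient of $\psi_i$ at $S_i-t_jv_{ij}$, chosen without reference to the $j$-th bag. Let $a_{ij}'$ be its value on $v_{ij}$. Both $a_{ij}'$ and $b_{ij}$ lie between $\phi_{ij}'(-1)$ and $\phi_{ij}'(1)$, so
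\begin{equation}\label{dec}
|a_{ij}'-b_{ij}|\leq M.
\end{equation}

\emph{Comparison inside and outside a bag.} Put $\varepsilon=(R_n+1)/n+Ms/k$. We claim that for every $\theta$,
\begin{equation}\label{key}
\int_0^1\big([b^+]_0-3[b^+]_1\big)^+d\rho\leq C\varepsilon,\qquad\int_0^1\big([b^-]_1-3[b^-]_0\big)^+d\rho\leq C\varepsilon.
\end{equation}
The integrands are bounded by $6$. So it suffices to bound the integrals, without the outer positive part, over an arbitrary Borel set $J\subset[1/n,1-1/n]$. Define
\[
\zeta_{ij}=\frac{\mathbf{1}_J(\rho_i)\,(\rho_i-\xi_{ij})}{w(\rho_i)\,\rho_i(1-\rho_i)}.
\]
Let $\E_\xi$ denote expectation over the $\xi_{ij}$, given the examples, the $\rho_i$ and the $(\delta_j,\tau_j)$. Under $\E_\xi$ the $\zeta_{ij}$ are independent, centered and take at most two values. The two terms of $w$ give, respectively,
\[
\E\zeta_{ij}^2=\int_J\frac{d\rho}{w(\rho)\rho(1-\rho)}\leq2\pi^2,\qquad|\zeta_{ij}|\leq B:=4\log n.
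\]
Also $\E\zeta_{ij}^\pm\leq1$. Put $\sigma^2=\frac1{n+1}\sum_i\E_\xi\zeta_{i1}^2$, so that $\E\sigma\leq C$. By exchangeability,
\begin{equation}\label{convert}
(n+1)k\int_J\big([b^+]_0-3[b^+]_1\big)\,d\rho=\E\sum_{i,j}\omega_j(\zeta_{ij}^+-3\zeta_{ij}^-)\,b_{ij}^+.
\end{equation}

Let $g_1(x)=\min(x^+,2M)$ and $g_2(x)=(x-M)^+$. By (\ref{dec}), each of $g_1(b_{ij})$ and $g_2(a_{ij}')$ is at most $b_{ij}^+$, and their sum is at least $b_{ij}^+$. Hence
\begin{equation}\label{split}
(\zeta_{ij}^+-3\zeta_{ij}^-)b_{ij}^+\leq(\zeta_{ij}^+-2\zeta_{ij}^-)g_1(a_{ij})+\zeta_{ij}g_2(a_{ij}')+2|\zeta_{ij}|e_{ij}.
\end{equation}
By (\ref{round}), the last term contributes at most $Ck$ to (\ref{convert}). For the middle term, fix $j$ and condition also on the other bags. The subgradients defining $a_{ij}'$ are then fixed and have norm at most $3$. We replace $f_j$ by a supremum over $\F$ and apply Proposition \ref{weights}. The total contribution is at most $18kR_n\E\sigma\leq CkR_n$.

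For the first term, define for each net point $y$
\[
G_j(y)=\sup_{f\in\F}\sum_i(\zeta_{ij}^+-2\zeta_{ij}^-)\,g_1\big(\langle\nabla_i(y),(f(x_i),1)\rangle\big).
\]
The weighted sum of the first terms in (\ref{split}) is at most $\max_y\sum_j\omega_jG_j(y)$. For fixed $y$, the $G_j(y)$ are independent under $\E_\xi$. Put $\lambda=1/(12BM)$. Lemma \ref{exp}, Proposition \ref{weights} and $0\leq\omega_j\leq1$ give
\[
\E_\xi e^{\lambda\omega_jG_j(y)}\leq\big(\E_\xi e^{\lambda G_j(y)}\big)^{\omega_j}\leq e^{36\lambda\sigma R_n}.
\]
Consequently
\[
\E_\xi\max_y\sum_j\omega_jG_j(y)\leq\frac1\lambda\log\sum_y\prod_j\E_\xi e^{\lambda\omega_jG_j(y)}\leq36k\sigma R_n+12BMH.
\]
Note that $H$ is not multiplied by $k$. The first term also contributes at most $2M(n+1)k$, because $0\leq g_1\leq2M$. Take the better of the two bounds and divide (\ref{convert}) by $(n+1)k$. This proves the first inequality in (\ref{key}). The second follows in the same way after changing the signs of $\zeta_{ij}$, $b_{ij}$, $a_{ij}$ and $a_{ij}'$.

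\emph{Proof of (i).} Fix $\theta_0\in[1/2,1]$ and follow the path $\theta=\theta_0e^{-2\rho}$. By (\ref{deriv}),
\begin{equation}\label{path}
\Phi(\theta_0,0)=\Phi(\theta_0e^{-2},1)+k\int_0^1D(\theta_0e^{-2\rho},\rho)\,d\rho,
\end{equation}
where $D(\theta,\rho)=(3-2\rho)[b]_0-(1-2\rho)[b]_1$. Treat $\rho\leq1/2$ and $\rho>1/2$ separately, using $3-2\rho\geq3(1-2\rho)$ in the first case. In both cases,
\[
D\leq3[b^+]_0+[b^+]_1+\big([b^-]_1-3[b^-]_0\big)^+.
\]
So (\ref{inbag}) and (\ref{key}) give $\int_0^1D(\theta,\rho)^+d\rho\leq10\Ltr+C\varepsilon$ for every $\theta$.

Now average (\ref{path}) over $\theta_0\in[1/2,1]$. After the substitution $\theta=\theta_0e^{-2\rho}$, the mean of the integral is at most $2e^2\int_0^1\!\int_0^1D^+\,d\rho\,d\theta$. With (\ref{ends}) we obtain
\[
\frac k4\,\E L(\hat f)-\eta\leq Ck(\Ltr+\varepsilon).
\]
Since $\eta+Ms\leq51\,\Gamma_p(s)$, this proves (i).

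\emph{Proof of (ii).} We may assume $s<k$. We regard $Y$ as $1$-smooth, so that $\eta=0$, and take $\theta=1$ and $J=[1/n,1-1/n]$. By (\ref{deriv}), (\ref{ends}), (\ref{round}) and exchangeability,
\[
\frac{\E L(\hat f)-\Ltr}{2}\leq\int_0^1([b]_0-[b]_1)\,d\rho\leq\frac Cn+\frac1{(n+1)k}\,\E\sum_{i,j}\omega_j\zeta_{ij}a_{ij}.
\]
The last sum is at most $\max_yV(y)$, where
\[
V(y)=\sum_j\omega_j\sup_{f\in\F}\sum_i\zeta_{ij}\langle\nabla_i(y),(f(x_i),1)\rangle.
\]
Proposition \ref{weights} gives $\E_\xi V(y)\leq18k\sigma R_n$. Changing one $\xi_{ij}$ changes $V(y)$ by at most $12B$. The bounded differences inequality \cite{McD} therefore gives, for all $\lambda>0$,
\[
\log\E_\xi e^{\lambda(V(y)-\E_\xi V(y))}\leq18\lambda^2B^2(n+1)k.
\]
Summing over the net and optimizing in $\lambda$, we get
\[
\E\max_yV(y)\leq CkR_n+CB\sqrt{nkH},
\]
which proves (ii).
\end{proof}

To pass to the excess risk, we subtract a suitable affine function from each loss. This reduction is due to Carmon, Livni and Yehudayoff \cite{CLY}. Put
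\[
L_*=\inf_{\conv\F}L,\qquad\Delta=\inf_\F L-L_*.
\]We have $\Delta=0$ if $\F$ is convex. The same holds if the losses are nonnegative and some member of $\F$ has zero risk.

\begin{corollary}\label{erm}
Let $Y$ be $p$-smooth, let the losses be convex and $1$-Lipschitz, and let $s$ be as in Theorem \ref{main}. Suppose that $A$ minimizes the empirical risk over $\F$ up to an error $1/n$. Then
\begin{align}
\E L(\hat f)-L_*&\leq C\Big(\Delta+\frac{R_n+1}{n}+\frac{\Gamma_p(s)}k\Big),\label{fast}\\
\E L(\hat f)-\inf_\F L&\leq C\Big(\frac{R_n+1}{n}+\sqrt{\frac{s\log n}k}\Big).\label{slow}
\end{align}
\end{corollary}
\begin{proof}
Subtracting constants, we may assume $h_z(0)=0$. Since $\Ltr\leq\inf_\F L+1/n$, inequality (\ref{slow}) follows from Theorem \ref{main}(ii).

For (\ref{fast}), consider the affine minorants $\langle u,\cdot\rangle+a$ of $h_z$ with $\|u\|\leq1$ and $|a|\leq2$. They form a convex weak$^*$ compact set, and their maximum on $B_Y$ is $h_z$. By the minimax theorem \cite{Fan}, we can select one minorant $\alpha_z$ for each $z$ in the support of $P$ so that
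\[
\alpha(f):=\E\alpha_{z_0}(f(x_0))\geq L_*\qquad\text{for all }f\in\conv\F.
\]
The losses $\tilde h_z=(h_z-\alpha_z)/4$ satisfy the assumptions of Theorem \ref{main}(i). If $\tilde L$ denotes their risk, then $L-L_*=4\tilde L+(\alpha-L_*)$.

Let $f$ be the output of $A$ on $m$ examples, $1\leq m\leq n+1$, and let $\tilde L_m(f)$ be its empirical risk for $\tilde h$. Symmetrization of the affine part gives
\[
4\E\tilde L_m(f)+\E[\alpha(f)-L_*]\leq\Delta+\frac1n+\frac{2R_m}m\leq\Delta+\frac1n+\frac{4R_n}m.
\]
Both terms on the left are nonnegative, so each obeys this bound. If $m\sim\mathrm{Bin}(n,1/2)$, then $\E(1+m)^{-1}\leq2/n$ and $\E[m^{-1}\mathbf{1}_{m\geq1}]\leq4/n$. An empty bag has probability $2^{-n}$, and $\alpha-L_*\leq2$ on $\F$. Hence both $\tilde L_{\mathrm{tr}}$ and $\E[\alpha(\hat f)-L_*]=\E[\alpha(f_1)-L_*]$ are at most $\Delta+C(R_n+1)/n$. Theorem \ref{main}(i) for the losses $\tilde h_z$ completes the proof.
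\end{proof}

Volume estimates bound $H$ in the standard situations:
\begin{itemize}
\item If $\F$ lies in a $d$-dimensional space of functions, then $H\leq Cd\log(kn)$. This gives (\ref{law}) up to logarithms.
\item If $\F$ is finite, then $H\leq Ck\log(|\F|kn)$.
\item If $Y=\ell_p^K$ and $\F$ is arbitrary, then $H\leq CKn\log(kn)$. The last term of (\ref{fast}) is then at most $K^{1/p}/k$, up to logarithms.
\end{itemize}

We turn to lower bounds. A \emph{learner} is now any randomized rule that receives $n$ examples. The necessity of $R_n/n$ is a standard fact; see \cite{Sridharan} for bounds of this kind. We include the proof.

\begin{proposition}\label{linear}
For every learner with values in $\conv\F$, there is a distribution with linear losses on which its expected risk is at least $\inf_\F L+R_n/(7n)$.
\end{proposition}
\begin{proof}
If $R_n=0$, take the zero loss. Otherwise, repeating each pair $(x_i,u_i)$ three times and using Jensen's inequality shows that $R_{3n}\geq\frac32R_n$. Choose $3n$ pairs whose Rademacher average is at least $\frac{10}7R_n$. For random signs $\epsilon_i$, let $P$ be uniform on the examples with point $x_i$ and loss $-\epsilon_i\langle u_i,\cdot\rangle$. The mean of $\inf_\F L$ is at most $-\frac{10}7R_n/(3n)$.

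The learner sees at most $n$ indices, and the other signs are independent of its output. Its mean risk is therefore at least $-R_n/(3n)$. Some choice of signs gives the claim.
\end{proof}

For the other term we use Feldman's idea \cite{Feldman} of hiding the best predictor among many that fit the sample. They must now remain identifiable after $k$ of them are averaged. This is a quantitative form of the neighborliness of random polytopes \cite{DT}. We obtain it from a sparse random matrix, as in sparse recovery \cite{BGIKS}.

For real $m\geq1$, let $X_1,X_2,\dots$ be independent and symmetric, with values in $\{-1,0,1\}$ and $\mathbb{P}(X_a\neq0)=1/m$. For a finite sequence $y$ put
\[
\|y\|_{(m)}=\E\Big|\sum_ay_aX_a\Big|.
\]
This norm is invariant under permutations and changes of sign. It does not increase when coordinates are deleted.

\begin{lemma}\label{matrix}
There are universal constants $C_0$ and $0<c_0<1$ with the following property. If $1\leq p\leq2$, $1\leq m\leq k$ and $d\geq C_0k$, then the unit ball of $\ell_p^d$ contains vectors $f_1,\dots,f_N$, with $N\geq4e^{c_0d/k}$, such that
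\begin{equation}\label{neigh}
\Big\|\sum_a(\lambda_a-\mu_a)f_a\Big\|_p\geq\frac{m^{1/p}}8\|\lambda-\mu\|_{(m)}\geq\frac{m^{1/p}}{32\sqrt{mk}}\|\lambda-\mu\|_1
\end{equation}
for all probability vectors $\lambda,\mu$ with $\lambda$ supported on at most $k$ coordinates.
\end{lemma}
\begin{proof}
Let $y=\lambda-\mu$, and let $I$ be a set of $k$ integers containing the support of $\lambda$. The entries of $y$ sum to zero and are nonpositive outside $I$, so $\|y_I\|_1\geq\|y\|_1/2$. The variable $W=X_1+\dots+X_k$ has $\E W^2=k/m$ and $\E W^4\leq4(k/m)^2$. H\"older's inequality gives $\E|W|\geq\frac12\sqrt{k/m}$. Averaging $|y_I|$ over the permutations of $I$, we obtain
\begin{equation}\label{cone}
\|y\|_{(m)}\geq\frac{\|y_I\|_1}{k}\,\E|W|\geq\frac{\|y\|_1}{4\sqrt{mk}}.
\end{equation}

Put $\kappa=1/128$, $c_0=\kappa^2/2$ and $N=\lfloor e^{\kappa^2d/k}/4\rfloor$. Then $N\geq4e^{c_0d/k}$ if $C_0$ is large. Take a $d\times2N$ matrix whose entries $X_{la}$ are independent copies of $X_1$. We have $\E e^{tX_1}\leq e^{t^2/m}$ for $|t|\leq1$. With $t=\kappa\sqrt{m/k}$, symmetrization and (\ref{scalar}) give
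\begin{align*}
\E\sup_{\|v\|_1\leq1}\Big(\|v\|_{(m)}-\frac1d\sum_l\Big|\sum_aX_{la}v_a\Big|\Big)&\leq\frac2d\,\E\max_a\Big|\sum_lX_{la}\Big|\\
&\leq\frac2d\Big(\frac{\log(4N)}t+\frac{dt}m\Big)\leq\frac{4\kappa}{\sqrt{mk}}.
\end{align*}
By Markov's inequality, there is a matrix for which the supremum is at most $1/(8\sqrt{mk})$ and which has at most $4Nd/m$ nonzero entries. At least $N$ of its columns have at most $4d/m$ nonzero entries. Multiply $N$ such columns by $(m/4d)^{1/p}$ to obtain $f_1,\dots,f_N$ in the unit ball. Then
\[
\Big\|\sum_ay_af_a\Big\|_p\geq\frac{m^{1/p}}4\cdot\frac1d\sum_l\Big|\sum_aX_{la}y_a\Big|\geq\frac{m^{1/p}}4\Big(\|y\|_{(m)}-\frac{\|y\|_1}{8\sqrt{mk}}\Big).
\]
Together with (\ref{cone}), this proves (\ref{neigh}).
\end{proof}

From now on, subsets of $\ell_p^d$ are regarded as classes of constant functions.

\begin{theorem}[No $k$-ensemble does better]\label{lower}
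Let $1\leq p\leq2$, $d\geq C_0k$ and $s_0=\min(k,d/n)$. For each of the following statements there is a finite subset $\F$ of the unit ball of $\ell_p^d$ for which it holds.
\begin{enumerate}
\item[(i)] Every learner with values in $\F_k$ has expected risk at least $c\,\Gamma_p(s_0)/k$ on some distribution with nonnegative losses and $\min_\F L=0$.
\item[(ii)] Every learner with values in $\F_k$ has expected risk at least $\min_\F L+c\,k^{1/p-1}\sqrt{s_0/k}$ on some distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts $\F=\{f_1,\dots,f_N\}$ comes from Lemma \ref{matrix}. We write the output of the learner as $\sum_a\lambda_af_a$, with at most $k$ nonzero weights.

(i) Take $m=\max(1,s_0)$ and $q=c_0s_0/(2k)\leq1/2$. Choose $a^*$ uniformly from $\{1,\dots,N\}$. An example is a random set $E$ that omits $a^*$ and contains each other index independently with probability $q$. Its loss $h_E$ is the $\ell_p$ distance to $\conv\{f_a:a\notin E\}$. Thus $f_{a^*}$ has zero risk.

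Given the sample, $a^*$ is uniform on the set $V$ of indices omitted by all $n$ examples. Each $a\neq a^*$ belongs to $V$ independently with probability
\[
(1-q)^n\geq e^{-2qn}\geq e^{-c_0d/k}.
\]
Therefore $\mathbb{P}(|V|=1)\leq e^{-3}$, and $\E\lambda_{a^*}\leq\E|V|^{-1}\leq2/3$.

Now fix $\lambda$ and $a^*$, and draw a new example $E$. If $\mu$ vanishes on $E$, then $\lambda-\mu$ agrees with $\lambda$ on $E$. So (\ref{neigh}) shows that the risk is at least
\[
\frac{m^{1/p}}8\,\E\Big|\sum_{a\neq a^*}\lambda_aX_a\mathbf{1}_{\{a\in E\}}\Big|.
\]
At most $k$ indices have $\lambda_a>0$, and each of the corresponding terms is nonzero with probability $q/m\leq1/(2k)$. Keeping only the events on which exactly one term is nonzero, we bound the expectation below by $(1-\lambda_{a^*})q/(2m)$. The mean risk is thus at least
\[
\frac{m^{1/p-1}q}{48}=\frac{c_0}{96}\cdot\frac{\Gamma_p(s_0)}k.
\]
Some value of $a^*$ gives (i).

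(ii) Take $m=k$ and $\beta=k^{1/p-1}/32$. For $u\in[-1,1]^N$ define
\[
h_u(y)=\min_\mu\Big\{\beta\langle u,\mu\rangle+\Big\|y-\sum_a\mu_af_a\Big\|_p\Big\},
\]
where $\mu$ ranges over the probability vectors. This loss is convex and $1$-Lipschitz. By (\ref{neigh}), it equals $\beta\langle u,\lambda\rangle$ at every $k$-ensemble $\sum_a\lambda_af_a$. Up to the factor $\beta$, the learner is therefore solving an arbitrary linear problem over the simplex $\Sigma\subset\ell_1^N$. By Proposition \ref{linear}, its excess risk can be $\beta R_n(\Sigma)/(7n)$ or more.

Let $\nu=\min(n,\lfloor\log_2N\rfloor)$. There are $\nu$ vectors in $\{-1,1\}^N$ on which the vertices of $\Sigma$ realize every sign pattern. Repeating each of them $\lfloor n/\nu\rfloor$ times gives $R_n(\Sigma)\geq\frac12\sqrt{n\nu}$. Since $\nu/n\geq cs_0/k$, this proves (ii).
\end{proof}

We can now put the two sides together. Let $B_p^d$ be the unit ball of $\ell_p^d$, and define
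\[
\mathcal{E}_p(n,k,d)=\sup_{\F\subset B_p^d}\ \inf_{\tilde f}\ \sup_{P:\,\Delta=0}\Big(\E L(\tilde f)-\inf_\F L\Big),
\]
where $\tilde f$ ranges over the learners with values in $\F_k$. Put $r_n=R_n(B_p^d)/n$. Khinchin's inequality gives
\[
\frac1{\sqrt{2n}}\leq r_n\leq C\sqrt{\frac{\min\{p/(p-1),\,\log(2d)\}}{n}}.
\]

\begin{corollary}[The minimax risk of $k$-ensembles]\label{rate}
For $1\leq p\leq2$, $n\geq3$ and $k,d\geq1$, with $s_0=\min(k,d/n)$,
\[
c\Big(r_n+\frac{\Gamma_p(s_0)}k\Big)\leq\mathcal{E}_p(n,k,d)\leq C\Big(r_n+\log n\,\log(kn)\,\frac{\Gamma_p(s_0)}k\Big).
\]
If $d\geq nk$, the logarithms can be omitted.
\end{corollary}
\begin{proof}
The upper bound is (\ref{fast}), with $H\leq Cd\log(kn)$ in general and with $s\leq k=s_0$ when $d\geq nk$. Proposition \ref{linear} for $\F=B_p^d$ gives the lower bound $r_n/7$. The second lower bound is Theorem \ref{lower}(i) when $d\geq C_0k$. Otherwise $\Gamma_p(s_0)/k\leq C_0/n\leq Cr_n$.
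\end{proof}

The same rate tells us how many empirical risk minimizers over the whole ball must be averaged, if ties may be broken in the worst way. On the distributions of Theorem \ref{lower}(i), the first $f_a$ with zero empirical risk is a minimizer over $B_p^d$. So the lower bound applies to every convex combination of $k$ such minimizers, however the subsamples and weights are chosen.

We close with the exponent $p=1$, at which Theorem \ref{zv} stops. Zatarain-Vera \cite{ZV} asks whether
\[
\E\sup_{f\in\F}\sum_i\epsilon_ih(f(x_i))\leq C\,\E\sup_{f\in\F}\Big\|\sum_i\epsilon_if(x_i)\Big\|_1
\]
for $1$-Lipschitz $h:\ell_1\to\R$, at least for bounded classes. The answer is negative, because Maurer's counterexample \cite{Maurer} can be moved into $\ell_1$. Let $y_i\in\ell_1^{2^n}$ be $2^{-n}$ times the $i$-th coordinate function on $\{-1,1\}^n$. Let $\F$ consist of the maps $x_i\mapsto b_iy_i$ with $b\in\{0,1\}^n$, and let $h=\|\cdot\|_1$. The left side equals $n/2$, and the expectation on the right is at most $\sqrt n$.

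For ensembles, $p=1$ is a true boundary. Fix $p>1$. By Corollary \ref{rate}, as $\varepsilon\to0$, an ensemble size of order $\varepsilon^{-p/(p-1)}$ is necessary and sufficient to reach excess risk $\varepsilon$ with a number of examples that does not depend on $d$. At $p=1$ no such size exists. For instance, if $d=\lceil e^{\sqrt n}\,\rceil$, then $r_n\to0$, but $\mathcal{E}_1(n,k,d)$ stays above a positive constant for all $k\leq e^{\sqrt n}/n$.

Two gaps remain. We do not know whether the logarithms in Corollary \ref{rate} are needed when $d<nk$. Without the assumption $\Delta=0$, inequality (\ref{slow}) and Theorem \ref{lower}(ii) match up to logarithms for $p=1$, where the second term is $\min(1,\sqrt{d/(nk)})$. For $1<p\leq2$ they do not match, and it would be good to know whether the lower bound gives the correct order.

\end{document}
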